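# Short Proofs of the Bicriteria Approximations for Uncertain k-Center

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The uncertain $k$-center problem asks for $k$ centers that minimize the expected largest distance from a set of independent random points to their nearest centers. Cormode and McGregor gave a $(12+\epsilon)$ approximation with $2k$ centers and a $(1+\epsilon)$ approximation with $O(k\epsilon^{-1}\log^2 n)$ centers. Both lose a further constant factor when a point has several possible locations.

We derive both results from one elementary inequality. Picking disjoint balls from the solution of a linear program gives a $5.09$ approximation with $2k$ centers. Adding centers greedily then gives a $(1+\epsilon)$ approximation with $O(k(\log n+\epsilon^{-1}\log\epsilon^{-1}))$ centers. Both proofs apply directly to arbitrary discrete distributions. The only external result used is that linear programs can be solved in polynomial time.

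**Keywords:** Clustering, Probabilistic Data, Bicriteria Approximation

## 1. INTRODUCTION

When the locations of data points are known only through probability distributions, centers have to be chosen before the locations are revealed. For objectives that add up distances, linearity of expectation removes the uncertainty. The $k$-center objective is harder, because an expected maximum behaves like a maximum when points are likely to appear and like a sum when they are not.

Cormode and McGregor [8] gave the first guarantees for this problem. These are $(\alpha,\beta)$-bicriteria approximations, which use at most $\beta k$ centers and cost at most $\alpha$ times the optimum for $k$ centers. In the *point probability* case, where each point is either at one known location or absent, their main results are:

- a $(12+\epsilon,\,2)$ approximation [8, Theorem 6];
- a $(1+\epsilon,\,O(\epsilon^{-1}\log n\log\Delta))$ approximation, where $\Delta$ is the aspect ratio [8, Theorem 4]. Their summary table gives this $\beta$ as $O(\epsilon^{-1}\log^2 n)$.

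Their proof of the first result treats the two behaviors of the objective separately. It runs an algorithm for $k$-center with outliers [7] at every radius, divides the points into near and far, clusters the far points by local search for $k$-median [3], and merges the two solutions. The second result solves a covering problem at each distance scale. A further reduction carries both results over to general distributions.

### 1.1 Our results

We work throughout with a single threshold $T$ and the sum of the amounts by which distances exceed it. Lemma 1 relates these two quantities to the optimum, and it is the only step of the cost analysis that uses independence.

- **Constant factor (Theorem 2).** A linear program gives each location a ball holding at least half a center. We pick disjoint balls, smallest first, and open their centers. The proof needs no outlier algorithm, no $k$-median algorithm, no division of the points, and no reduction for general distributions.

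- **$(1+\epsilon)$ factor (Theorem 4).** We add centers greedily to reduce the same sum. Once no single center reduces it by much, the expected maximum is nearly optimal. The argument in [8] for this result is also short. Ours dispenses with the union over scales and the extra reduction, and so saves a logarithmic factor in $\beta$ and the factor $1.582$ in $\alpha$.

Table 1 compares the bounds. Here $N$ is the total support size of the distributions, so $N=n$ in the point probability case.

| Input | $(\alpha,\beta)$ in [8] | $(\alpha,\beta)$ here |
|---|---|---|
| Point probability | $(12+\epsilon,\ 2)$ | $(5.09,\ 2)$ |
| Discrete pdf | $(18.99+\epsilon,\ 2)$ | $(5.09,\ 2)$ |
| Point probability | $(1+\epsilon,\ O(\epsilon^{-1}\log^2 N))$ | $(1+\epsilon,\ O(\epsilon^{-1}\log N))$ |
| Discrete pdf | $(1.582+\epsilon,\ O(\epsilon^{-1}\log^2 N))$ | $(1+\epsilon,\ O(\epsilon^{-1}\log N))$ |

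**Table 1: Bicriteria bounds for unassigned uncertain $k$-center in any metric**

## 2. RELATED WORK

The closest work after [8] is that of Guha and Munagala [10], who obtained a constant factor with exactly $k$ centers. They introduced the truncated distance $\max(d-T,0)$ for this problem, and we take it from them. Their algorithm adapts the primal-dual and Lagrangian method of Jain and Vazirani [13] to these non-metric costs.

Hershkowitz, Ravi and Singla [11] also study $k$-center under an expected maximum. They solve a linear program with truncated distances, use it to group nearby clients, and then call a $k$-median algorithm. Chakrabarty and Swamy take a similar route for ordered $k$-median [5]. Their later $(5+\epsilon)$ approximation [6] covers the point probability case when all probabilities are equal. All of these results keep exactly $k$ centers, which we do not attempt. The point of Theorem 2 is that with $2k$ centers the grouping step alone suffices.

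Our tools are classical. The rounding by disjoint balls is the filtering method of Lin and Vitter [14]. The first inequality of Lemma 1 is a parameterized form of a standard threshold estimate for expected maxima. Versions of it appear in [10, 11] and in work on prophet inequalities [17] and the correlation gap [1]. The geometric progress of the greedy algorithm goes back to Nemhauser, Wolsey and Fisher [15], and is applied to $k$-median in [18, 4]. The step we have not seen elsewhere is the use of a small greedy gain in the truncated sum to certify a nearly optimal expected maximum (Lemma 3).

Other work addresses different settings. Huang and Li [12] and Gelten *et al.* [9] give Euclidean approximation schemes for fixed $k$. Alipour and Jafari [2] study the assigned version, in which each point is tied to one center in advance. Pulyassary and Swamy [16] use adaptive sampling to obtain bicriteria approximations for symmetric norms of deterministic distances.

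## 3. PROBLEM DEFINITIONS

We use the metric model of [8]. The input consists of a finite metric space $(V,d)$, an integer $k\ge1$, and independent random variables $X_1,\dots,X_n$ with values in $V\cup\{\perp\}$. The value $\perp$ means that the point is absent, and no point is absent with probability $1$. The set $V$ consists of the locations that occur with positive probability, and centers are chosen from $V$. All distances and probabilities are given as rational numbers.

Let $N$ be the number of pairs $(i,u)$ with $u\in V$ and $\Pr[X_i=u]>0$, so that $n\le N$ and $|V|\le N$. We take $0<\epsilon\le1$ and write $z^+=\max(z,0)$. Logarithms inside $O(\cdot)$ are understood to be at least $1$.

*Definition 1.* For nonempty $C\subseteq V$, let $d(u,C)=\min_{c\in C}d(u,c)$ and $d(\perp,C)=0$. The cost of $C$ is the random variable
$$\mathrm{cost}(C)=\max_{i\in[n]}d(X_i,C).$$
Let $C^*$ minimize $\mathsf E[\mathrm{cost}(C)]$ subject to $|C|\le k$, and let $\mathrm{OPT}=\mathsf E[\mathrm{cost}(C^*)]$.

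This is the unassigned problem. In the point probability case it coincides with the assigned one.

*Definition 2.* Let $p_u=\sum_i\Pr[X_i=u]$. The *excess* of $C$ over a threshold $T\ge0$ is
$$H_T(C)=\sum_{i\in[n]}\mathsf E\big[(d(X_i,C)-T)^+\big]=\sum_{u\in V}p_u\,(d(u,C)-T)^+ .$$

Our algorithms try every threshold in $D=\{d(u,v):u,v\in V\}$. This set contains $0$ and has at most $|V|^2$ elements.

## 4. UNCERTAIN K-CENTER

### 4.1 Choosing a Threshold

The right threshold is the radius at which the expected number of points left uncovered by $C^*$ drops to $s$ or below. We will take $s=1/2$ for the constant factor and $s$ of order $\log\epsilon^{-1}$ for the factor $1+\epsilon$.

**LEMMA 1.** *For every $s>0$ there is a $T\in D$ such that*
$$T+\frac{H_T(C^*)}{s}\le\frac{\mathrm{OPT}}{1-e^{-s}}
\qquad\text{and}\qquad
\mathsf E[\max(T,\mathrm{cost}(C^*))]\le\frac{\mathrm{OPT}}{1-e^{-s}} .$$

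PROOF. Let $m(r)=\sum_i\Pr[d(X_i,C^*)>r]$. This is a non-increasing, right-continuous step function that jumps only at points of $D$ and is eventually $0$. So there is a least $T\ge0$ with $m(T)\le s$, and it lies in $D$.

Write $q=1-e^{-s}$ and $P(r)=\Pr[\mathrm{cost}(C^*)>r]$, so that $\mathrm{OPT}=\int_0^\infty P(r)\,dr$. By independence,
$$P(r)=1-\prod_i\big(1-\Pr[d(X_i,C^*)>r]\big)\ \ge\ 1-e^{-m(r)}\ \ge\
\begin{cases}q&\text{if } r<T,\\ q\,m(r)/s&\text{if } r\ge T,\end{cases}$$
where the second case uses the concavity of $1-e^{-z}$ on $[0,s]$. Since $\int_T^\infty m(r)\,dr=H_T(C^*)$, integrating gives the first inequality. For the second,
$$\mathsf E[\max(T,\mathrm{cost}(C^*))]=T+\int_T^\infty P(r)\,dr\le\frac1q\int_0^\infty P(r)\,dr,$$
because $P(r)/q\ge1$ for $r<T$. □

### 4.2 Constant Factor Approximation

**THEOREM 2.** *In polynomial time we can find a set $C$ of at most $2k$ centers with*
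$$\mathsf E[\mathrm{cost}(C)]\le\frac{2}{1-e^{-1/2}}\,\mathrm{OPT}\le5.09\,\mathrm{OPT}.$$

PROOF. For $T\in D$, let $L_T$ be the optimal value of the linear program
$$\begin{aligned}
\text{minimize}\quad&\sum_{u}p_u a_u,\qquad\text{where } a_u=\sum_{v}x_{uv}\,(d(u,v)-T)^+,\\
\text{subject to}\quad&\sum_v x_{uv}=1,\qquad 0\le x_{uv}\le y_v,\qquad\sum_v y_v\le k\qquad(u,v\in V).
\end{aligned}$$
Taking $y$ to be the indicator of $C^*$ and sending each $u$ to its nearest center shows that $L_T\le H_T(C^*)$. Fix the $T\in D$ that minimizes $T+2L_T$, together with an optimal solution of its program. By Lemma 1 with $s=1/2$,
$$T+2L_T\le\frac{\mathrm{OPT}}{1-e^{-1/2}}. \tag{1}$$

Give each $u\in V$ the ball $B_u=\{v:d(u,v)\le T+2a_u\}$. Scan $V$ in non-decreasing order of $a_u$, and put $u$ into $C$ if $B_u$ is disjoint from the balls of all centers chosen so far.

*Number of centers.* Every $v\notin B_u$ has $(d(u,v)-T)^+>2a_u$. Hence $\sum_{v\notin B_u}x_{uv}\le1/2$, since otherwise these terms alone would contribute more than $a_u$ to the sum defining $a_u$. It follows that $\sum_{v\in B_u}y_v\ge1/2$. The chosen balls are disjoint and $\sum_v y_v\le k$, so $|C|\le2k$.

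*Cost.* Every ball $B_u$ meets the ball of some $c\in C$ with $a_c\le a_u$, possibly $c=u$. The triangle inequality gives $d(u,C)\le2T+4a_u$. Setting $a_\perp=0$, in every outcome we have
$$\mathrm{cost}(C)\le2T+4\sum_i a_{X_i}.$$
The right side has expectation $2T+4L_T$, and (1) completes the proof. □

This proves Theorem 6 of [8] and its extension to discrete pdfs, which are the first two rows of Table 1.

### 4.3 $(1+\epsilon)$ Factor Approximation

Fix $T$. A *greedy step* adds to $C$ a location that reduces $H_T$ the most. Its gain is
$$g(C)=\max_{v\in V}\big(H_T(C)-H_T(C\cup\{v\})\big)\ \ge 0.$$
This gain controls both the excess and the true objective.

**LEMMA 3.** *For every nonempty $C\subseteq V$,*
$$H_T(C)\le H_T(C^*)+k\,g(C), \tag{2}$$
$$\mathsf E[\mathrm{cost}(C)]\le\mathsf E[\max(T,\mathrm{cost}(C^*))]+k\,g(C). \tag{3}$$

PROOF. Let $b_u=(d(u,C)-T)^+-(d(u,C\cup C^*)-T)^+\ge0$ be the saving at $u$ from adding all of $C^*$, and let $b_\perp=0$. Location $u$ obtains this whole saving from the single center of $C^*$ nearest to it. Therefore
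$$\mathsf E\Big[\sum_i b_{X_i}\Big]=\sum_u p_ub_u\le\sum_{c\in C^*}\big(H_T(C)-H_T(C\cup\{c\})\big)\le k\,g(C).$$
By the definition of $b_u$, for each $i$,
$$(d(X_i,C)-T)^+\le(d(X_i,C^*)-T)^++b_{X_i}.$$
Summing over $i$ and taking expectations gives (2). If we instead add $T$ to both sides and maximize over $i$, we get
$$\mathrm{cost}(C)\le\max(T,\mathrm{cost}(C^*))+\sum_i b_{X_i}.$$
Taking expectations gives (3). □

**THEOREM 4.** *In time polynomial in the input size and $1/\epsilon$, we can find a set $C$ of $O(k(\log n+\epsilon^{-1}\log\epsilon^{-1}))$ centers with $\mathsf E[\mathrm{cost}(C)]\le(1+\epsilon)\,\mathrm{OPT}$.*

PROOF. Set
$$\delta=\epsilon/2,\qquad s=\ln(1+1/\delta),\qquad t_1=k\lceil\ln 6n\rceil,\qquad t_2=k\lceil(1+2s)/\delta\rceil .$$
For each $T\in D$, start from the set $C_0$ given by Theorem 2 and make $t_1+t_2$ greedy steps. Return the resulting set of least expected cost, which has at most $2k+t_1+t_2$ centers. Expected costs can be computed in polynomial time, since $\mathrm{cost}(C)$ takes values in $D$ and $\Pr[\mathrm{cost}(C)\le r]=\prod_i\Pr[d(X_i,C)\le r]$.

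It suffices to analyze the run that uses the threshold of Lemma 1. As $1/(1-e^{-s})=1+\delta\le2$, that lemma gives
$$H_T(C^*)\le2s\,\mathrm{OPT}\qquad\text{and}\qquad\mathsf E[\max(T,\mathrm{cost}(C^*))]\le(1+\delta)\,\mathrm{OPT}.$$

Let $C_t$ be the set after $t$ steps. Initially $H_T(C_0)\le n\,\mathsf E[\mathrm{cost}(C_0)]\le6n\,\mathrm{OPT}$. By (2),
$$H_T(C_{t+1})-H_T(C^*)\le(1-1/k)\big(H_T(C_t)-H_T(C^*)\big),$$
and so
$$H_T(C_{t_1})\le H_T(C^*)+e^{-t_1/k}\,6n\,\mathrm{OPT}\le(1+2s)\,\mathrm{OPT}.$$

Since $H_T\ge0$, the gains of the next $t_2$ steps add up to at most $(1+2s)\,\mathrm{OPT}$. One of these steps therefore has $g(C_t)\le\delta\,\mathrm{OPT}/k$. For that $t$, (3) gives
$$\mathsf E[\mathrm{cost}(C_t)]\le(1+\delta)\,\mathrm{OPT}+\delta\,\mathrm{OPT}=(1+\epsilon)\,\mathrm{OPT}.$$
The remaining steps only add centers, and so cannot increase the cost. □

**Recovering the stated bounds.** If $\epsilon\ge1/N$, Theorem 4 has $\beta=O(\epsilon^{-1}\log N)$. If $\epsilon<1/N$, we can open all of $V$, which costs $0$ and uses fewer than $1/\epsilon$ centers. So $\beta=O(\epsilon^{-1}\log N)$ is always achievable. This proves the last two rows of Table 1. Since $N=n$ in the point probability case, it also proves Theorem 4 of [8], without the factor $\log\Delta$. We have not needed the assumption in [8] that nonzero probabilities are at least inverse polynomial.

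## 5. EXTENSIONS

The following variations are not needed for the results above.

**Fewer centers.** For rational $\beta>1$, put $s=1-1/\beta$. In the proof of Theorem 2, minimize $T+L_T/s$ and use balls of radius $T+a_u/s$. Each ball then has $y$-mass at least $1-s=1/\beta$, and $d(u,C)\le2(T+a_u/s)$. By Lemma 1 this is a $(2/(1-e^{-s}),\,\beta)$ approximation. In particular, $5k/4$ centers already give a factor of $11.04$.

**Centers outside the input.** Suppose that $V$ lies in a larger metric space and the optimum may place its centers anywhere in that space. Moving each such center to its nearest location in $V$ at most doubles its distance to any $u\in V$. Theorem 2 therefore gives a factor of $10.18$ against this stronger optimum.

**Avoiding the linear program.** Theorem 4 uses Theorem 2 only to bound $H_T(C_0)$. Let $\gamma$ be the least nonzero value of $\Pr[X_i=u]$ over $i\in[n]$ and $u\in V$. Let $d_{\min}$ be the least nonzero distance, so that the largest is $\Delta d_{\min}$.

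If $|V|\le k$ we open all of $V$. Otherwise $C^*$ omits some location, so $\mathrm{OPT}\ge\gamma d_{\min}$. Any set $C_0$ consisting of one center then satisfies $H_T(C_0)\le(n\Delta/\gamma)\,\mathrm{OPT}$. Replacing $6n$ by $n\Delta/\gamma$ in the proof gives a purely greedy $(1+\epsilon)$ approximation with
$$\beta=O\big(\log(n\Delta/\gamma)+\epsilon^{-1}\log\epsilon^{-1}\big).$$
Under the assumption $\gamma\ge1/\mathrm{poly}(n)$ made in [8], and treating $\epsilon<1/N$ as before, this proves Theorem 4 of [8] from Lemmas 1 and 3 alone.
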